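\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,geometry}

\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\sib}{\mathrm{sib}}
\newcommand{\cl}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{conj}{Conjecture}

\begin{document}

\title{Generically Identifiable Linear Structural Equation Models\\ are Smooth only if Globally Identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we prove that the covariance matrices of a generically identifiable linear structural equation model form a smooth manifold, and so define a curved exponential family, if and only if the model is globally identifiable. The graph may have directed cycles, bows and any pattern of correlated errors. For HTC-identifiable graphs that are acyclic or have no subset cycles, we further prove that equality constraints describe the model exactly if and only if it is globally identifiable. In all other such cases, the maximum likelihood estimate fails to exist for some positive definite sample covariance matrix. Finally, for strongly connected graphs with at most one edge between any two vertices, we give a graphical criterion for the Zariski closure of the model to be nonsingular on the positive definite cone.
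\end{abstract}

\section{Introduction}

A \emph{linear structural equation model} (SEM) writes each coordinate of a random vector $X$ as a linear function of some other coordinates plus a Gaussian error. To interpret the coefficients, we need them to be identifiable. To apply the standard theory of exponential families, we need the distributions to form a smooth manifold. Global identifiability gives both properties, but it rules out instrumental variables and feedback, so most applications rely on generic identifiability. We show that every model gained by this relaxation fails to be smooth.

\subsection{Directed Mixed Graphs}

Let $G=(V,\D,\B)$ be a graph on $n$ vertices, without loops, with directed edges $\D$ and bidirected edges $\B$. We write $\pa(v)$, $\ch(v)$ and $\sib(v)$ for the vertices $w$ with $w\to v$, $v\to w$ and $w\leftrightarrow v$ respectively, and we put $\fa(v)=\pa(v)\cup\{v\}$. For a set of vertices, these symbols denote the union over its members. A set is \emph{bidirected-connected} if the bidirected edges inside it form a connected graph. A maximal such set is a \emph{district}.

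A \emph{bow} is a pair of vertices joined by both a directed and a bidirected edge. We count $v\to w\to v$ as a directed cycle. The graph is \emph{simple} if any two vertices are joined by at most one edge, and \emph{strongly connected} if there is a directed path from every vertex to every other.

\subsubsection{Structural Equation Model}

The graph specifies the equations $X=\Lambda^TX+\epsilon$ with $\Cov[\epsilon]=\Omega$. Here $\Lambda$ lies in the set $\R^\D_{\mathrm{reg}}$ of matrices supported on $\D$ for which $I-\Lambda$ is invertible. The matrix $\Omega$ lies in the set $PD(\B)$ of positive definite matrices whose off-diagonal entries are supported on $\B$. As in \cite{dfs,fdd,yao}, no stability condition is placed on $\Lambda$. The parameter space $\Theta=\R^\D_{\mathrm{reg}}\times PD(\B)$ is an open subset of $\R^d$, where $d=n+|\D|+|\B|$. The \emph{model} $\M(G)$ is the image of
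$$\phi(\Lambda,\Omega)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$$
in the positive definite cone $PD_V$. It is semialgebraic and contains $I=\phi(0,I)$.

We will use two elementary facts. First, changing the sign of $X_v$ changes the signs of the parameters on all edges at $v$, and fixes the other parameters. Second, call a matrix $U$ \emph{admissible} if it is invertible and its column $u_v$ is supported on $\fa(v)$ for every $v$. Then
\begin{align}
\label{eqn: admissible}
U^{-T}\Omega U^{-1}\in\overline{\M(G)}\qquad\text{for all admissible }U\text{ and all }\Omega\in PD(\B),
\end{align}
where the bar denotes Euclidean closure. Indeed, if $U$ has no zero on its diagonal, then rescaling its columns shows that this matrix lies in $\M(G)$. The general case is a limit of this one.

\subsection{Identifiability}

\begin{dfn}
The graph $G$ is \emph{globally identifiable} if $\phi$ is injective. It is \emph{generically identifiable} if $\phi^{-1}(\phi(\theta))=\{\theta\}$ for almost all $\theta\in\Theta$.
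\end{dfn}

Call a set $C\ni v$ \emph{rooted at $v$} if it is bidirected-connected and each of its vertices has a directed path to $v$ inside $C$. A union of sets rooted at $v$ is rooted at $v$, so there is a largest one, which we denote by $\cl v$.

\begin{thm}[Drton, Foygel and Sullivant \cite{dfs}]
\label{thm: DFS}
A mixed graph is globally identifiable if and only if it is acyclic and $\cl v=\{v\}$ for every vertex $v$.
\end{thm}

These graphs are also called \emph{arid} \cite{ser}. The generically identifiable graphs form a much larger class. Brito and Pearl \cite{brito} showed that it contains all bow-free acyclic graphs. Foygel et al.\ \cite{fdd} extended this with the half-trek criterion (HTC), and further sufficient conditions are given in \cite{kumor,weihs}.

A \emph{half-trek} from $y$ is either a directed path starting at $y$, possibly of length zero, or an edge $y\leftrightarrow x$ followed by such a path starting at $x$. Its \emph{right side} is the vertex set of the directed path.

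\begin{dfn}
\label{dfn: HTC}
The graph $G$ is \emph{HTC-identifiable} if there are sets $S_v\subseteq V\setminus(\sib(v)\cup\{v\})$ and a total ordering $\prec$ such that, for every $v$,
\begin{enumerate}
\item half-treks with disjoint right sides join $S_v$ bijectively to $\pa(v)$, and
\item if $y\in S_v$ and there is a half-trek from $v$ to $y$, then $y\prec v$.
\end{enumerate}
Following \cite{yao}, we say that $G$ has \emph{no subset cycles} if these choices can be made with $y\prec v$ for all $v$ and all $y\in S_v$.
\end{dfn}

A bow-free acyclic graph is HTC-identifiable with $S_v=\pa(v)$. For any HTC-identifiable graph, the matrix
\begin{align}
\label{eqn: rank}
\Cov[\epsilon_{S_v},X_{\pa(v)}]=\left[\Omega(I-\Lambda)^{-1}\right]_{S_v,\pa(v)}
\end{align}
is generically invertible. To see this, make each error $\epsilon_w$ a separate vertex pointing to $w$, and move the bidirected edges to the new vertices. The claim then follows from the theorem that a minor of the covariance matrix is generically nonzero whenever its rows and columns are joined by a trek system without sided intersection \cite{dst,std}.

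\subsection{Constraints and Smoothness}

We say that $\M(G)$ is \emph{smooth at $\Sigma$} if a neighbourhood of $\Sigma$ in $\M(G)$ is an embedded $C^1$ submanifold of $PD_V$. A curved exponential family must be smooth at all of its points. This holds for ancestral graphs \cite{rs} and, more generally, for globally identifiable graphs \cite{dfs}. It can fail when there are hidden variables \cite{ghkm}. Singular examples of generically identifiable SEMs appear in \cite[Example 3.6]{drton}, with feedback, and in \cite{dfs}, without it. Our main result shows that this failure is the rule.

\begin{thm}
\label{thm: main}
Let $G$ be a generically identifiable mixed graph.
\begin{enumerate}
\item $\M(G)$ is smooth at the identity matrix if and only if $G$ is acyclic and bow-free.
\item $\M(G)$ is smooth at every point if and only if $G$ is globally identifiable.
\end{enumerate}
\end{thm}

The theorem assumes only generic identifiability, and not any criterion that certifies it.

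A related question is whether the model can be described by equations. For HTC-identifiable graphs, van Ommen and Mooij \cite{vom} and Yao and Evans \cite{yao} obtain $\binom n2-|\D|-|\B|$ rational constraints by substituting the identifying formulae into the unused equations $\omega_{ij}=0$. Yao and Evans study these as generators of the \emph{model ideal} of equality constraints on $PD_V$. The constraints determine the model up to a set of lower dimension, and clearing their denominators can introduce spurious solutions \cite{vod}. Exact descriptions by nested determinants are known for some globally identifiable graphs \cite[Theorem 3.7]{drw}. Our second result says when some system of equations is exact. Recall that a set is \emph{locally closed} if it is open in its closure.

\begin{thm}
\label{thm: equations}
Let $G$ be an HTC-identifiable graph that is acyclic or has no subset cycles. The following are equivalent.
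\begin{enumerate}
\item $\M(G)$ is the set of solutions in $PD_V$ of a system of polynomial equations.
\item $\M(G)$ is closed in $PD_V$.
\item The Gaussian likelihood attains its maximum on $\M(G)$ for every positive definite sample covariance matrix.
\item $\M(G)$ is locally closed.
\item $G$ is globally identifiable.
\end{enumerate}
\end{thm}

The solution set of finitely many polynomial equations and strict or weak inequalities is locally closed. Hence adding such inequalities to the system does not enlarge the class of graphs.

\begin{ex}
\label{ex: IV}
The instrumental variable graph has edges $1\to2\to3$ and $2\leftrightarrow3$. Its model satisfies $\sigma_{13}=\lambda_{23}\sigma_{12}$. It contains every positive definite matrix with $\sigma_{12}\neq0$, and none with $\sigma_{12}=0\neq\sigma_{13}$. It is therefore neither smooth at $I$ nor locally closed.
\end{ex}

\begin{ex}
For a single bow on two vertices, the model is all of $PD_V$. So identifiability cannot be dropped from either theorem.
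\end{ex}

Both theorems concern the model itself. Example \ref{ex: IV} shows that its closure can be smooth when the model is not. In Section \ref{sec: closure}, we study closures for simple graphs with feedback.

\section{Smoothness of Generically Identifiable Graphs}

In this section, we will prove the first part of Theorem \ref{thm: main}. We start with the sufficient conditions, and then rule out directed cycles and bows in turn. We use standard facts on the dimension of semialgebraic sets \cite{bcr}.

\subsection{Sufficient Conditions}

The following argument is essentially that of \cite{dfs}.

\begin{prop}
\label{prop: global}
If $G$ is globally identifiable, then $\M(G)$ is the set of solutions in $PD_V$ of a system of polynomial equations, and $\phi^{-1}$ is a rational map without poles on $\M(G)$. In particular, $\M(G)$ is an analytic submanifold of $PD_V$.
\end{prop}

\begin{proof}
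We use induction on $n$, the case $n=1$ being clear. By Theorem \ref{thm: DFS}, there is a vertex $v$ without children, and $G-v$ is globally identifiable. Put $W=V\setminus\{v\}$ and $S=W\setminus\sib(v)$.

A matrix $\Sigma\in PD_V$ can lie in $\M(G)$ only if $\Sigma_{W,W}\in\M(G-v)$. In this case, the columns of $\Lambda$ indexed by $W$ are rational functions of $\Sigma_{W,W}$ without poles. The preimages of $\Sigma$ then correspond to the solutions $\lambda$ of $A\lambda=b$, where
$$A=[(I-\Lambda)^T\Sigma]_{S,\pa(v)},\qquad b=[(I-\Lambda)^T\Sigma]_{S,v}.$$
The matrix $A$ depends only on $\Sigma_{W,W}$. Taking $\Sigma_{W,v}=0$ and using injectivity, we see that $A$ has full column rank. So $\Sigma\in\M(G)$ if and only if the minors of $(A\mid b)$ of order $|\pa(v)|+1$ vanish, and we may clear their denominators. The solution is $\lambda=(A^TA)^{-1}A^Tb$, and $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$. Thus $\phi$ has an analytic left inverse on an open set containing $\M(G)$, so it is an embedding.
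\end{proof}

\begin{prop}
\label{prop: bowfree}
If $G$ is acyclic and bow-free, then $\M(G)$ is smooth at $I$.
\end{prop}

\begin{proof}
Every preimage of $\Sigma$ satisfies
$$[(I-\Lambda)^T\Sigma]_{\pa(v),\pa(v)}\,\Lambda_{\pa(v),v}=[(I-\Lambda)^T\Sigma]_{\pa(v),v}.$$
Solve these systems in a topological order. At $\Sigma=I$, each coefficient matrix is an identity matrix. We therefore obtain an analytic map $\psi$ on a neighbourhood $N$ of $I$ in $PD_V$, with $\psi(\phi(\theta))=\theta$ for all $\theta\in\phi^{-1}(N)$. Hence $\phi$ embeds $\phi^{-1}(N)$ onto $\M(G)\cap N$.
\end{proof}

\subsection{Directed Cycles}

Suppose that $G$ is generically identifiable. Let $E$ be the closure in $\Theta$ of the set of parameters whose fibre has more than one point. Then $E$ is semialgebraic and $\dim E<d$. It follows that every nonempty open subset of $\Theta$ has an image of dimension $d$. In particular, any nonempty open subset of $\M(G)$ that is a manifold has dimension $d$.

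\begin{lem}
\label{lem: open}
Let $G$ be generically identifiable, and let $N$ be an open subset of $\M(G)$ that is a topological manifold. Suppose that $\theta\in\phi^{-1}(N)$ is isolated in its fibre. Then the image of every neighbourhood of $\theta$ contains a neighbourhood of $\phi(\theta)$ in $N$.
\end{lem}

\begin{proof}
Choose a small open ball $O$ around $\theta$, so that $\phi(\overline O)$ lies in one chart of $N$ and $\phi(\theta)\notin\phi(\partial O)$. Let $N'$ be a connected open neighbourhood of $\phi(\theta)$ in this chart that misses $\phi(\partial O)$. The Brouwer degree of $\phi|_O$ is constant on $N'$. Pick $\theta'\in O\setminus E$ with $\phi(\theta')\in N'$. It is the only point in its fibre and $\phi$ is injective near it, so the degree is $\pm1$. Hence $N'\subseteq\phi(O)$.
\end{proof}

A directed cycle disconnects the parameter space. Write $\Theta=\Theta^+\cup\Theta^-$, according to the sign of $\det(I-\Lambda)$. We have $I\in\phi(\Theta^+)$, and the image of the other part comes arbitrarily close to this point.

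\begin{lem}
\label{lem: negative}
If $G$ has a directed cycle, then $I$ lies in the closure of $\phi(\Theta^-)$.
\end{lem}

\begin{proof}
Let the cycle have length $m$, and let $\Pi$ be its $m\times m$ permutation matrix. For $t>1$, give its edges the coefficient $t$ and its vertices the error variance $t^2$. Set all other edge parameters to zero and all other error variances to one. Then $\det(I-\Lambda)=1-t^m<0$. The covariance matrix agrees with $I$ outside the block of the cycle, and this block is
$$(t^{-1}I-\Pi)^{-T}(t^{-1}I-\Pi)^{-1}.$$
It tends to $\Pi^{-T}\Pi^{-1}=I$ as $t\to\infty$.
\end{proof}

\begin{thm}
\label{thm: cycle}
If $G$ is generically identifiable and has a directed cycle, then no open neighbourhood of $I$ in $\M(G)$ is a topological manifold.
\end{thm}

\begin{proof}
Suppose that $N$ is such a neighbourhood. We may take it to be connected. Let $Z$ be the set of points of $\M(G)$ with an infinite fibre. These fibres have dimension at least one and lie in $E$, so
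$$\dim\overline Z=\dim Z\leq d-2.$$
A closed set of dimension at most $d-2$ does not disconnect a connected $d$-manifold \cite[Chapter IV]{hw}. Hence $N_0=N\setminus\overline Z$ is connected.

The sets $N_0\cap\phi(\Theta^+)$ and $N_0\cap\phi(\Theta^-)$ cover $N_0$. They are open by Lemma \ref{lem: open}, since the fibres over $N_0$ are finite. By Lemma \ref{lem: negative}, both open sets $\phi^{-1}(N)\cap\Theta^\pm$ are nonempty, so their images have dimension $d$ and meet $N_0$. As $N_0$ is connected, the two covering sets intersect in a nonempty open set. Every point of this intersection has two preimages, so it lies in $\phi(E)$. This contradicts $\dim E<d$.
\end{proof}

\subsection{Bows}

For acyclic graphs, we remove one parentless vertex at a time. This can destroy generic identifiability, as it does for vertex 1 in Example \ref{ex: IV}. We show that a local form of identifiability does survive when the model is smooth.

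\begin{dfn}
An acyclic graph $G$ is \emph{regular at $I$} if some open neighbourhood $N$ of $I$ in $\M(G)$ is a $C^1$ submanifold of dimension $d$, and almost every point of $N$ has exactly one preimage in $\Theta$.
\end{dfn}

\begin{lem}
\label{lem: source}
Let $G$ be acyclic and regular at $I$, with $n\geq2$, and let $p$ be a vertex without parents. Then $p$ is not in a bow, and $G-p$ is regular at $I$.
\end{lem}

\begin{proof}
Put $W=V\setminus\{p\}$ and $A=\ch(p)\cup\sib(p)$. Since $X_p=\epsilon_p$, we have $\sigma_{pp}=\omega_{pp}$ and
\begin{align}
\label{eqn: gamma}
\Sigma_{W,p}=(I-\Lambda_{W,W})^{-T}\gamma,\qquad\text{where }\gamma_v=\lambda_{pv}\omega_{pp}+\omega_{pv}.
\end{align}
The vector $\gamma$ is supported on $A$, and the $A\times A$ block of $(I-\Lambda_{W,W})^{-T}$ is unitriangular in a topological order. So the three conditions $\Sigma_{A,p}=0$, $\gamma=0$ and $\Sigma_{W,p}=0$ are equivalent on the model.

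The map $\Sigma\mapsto(\sigma_{pp},\Sigma_{A,p})$ is a submersion on $N$ at $I$, because its composition with $\phi$ is a submersion at $(0,I)$. After shrinking $N$, the set
$$F=\{\Sigma\in N:\sigma_{pp}=1,\ \Sigma_{W,p}=0\}$$
is therefore a $C^1$ submanifold of dimension $d-1-|A|$. Its preimage $\Theta_0$ is an open subset of the affine space $\{\omega_{pp}=1,\ \gamma=0\}$, which has the same dimension. By Sard's theorem, almost every point of $F$ is a regular value of the surjection $\phi:\Theta_0\to F$.

Let $\Sigma$ be a regular value and let $\theta$ be a preimage. At $\theta$ we have $\gamma=0$. By (\ref{eqn: gamma}), a vector in the kernel of the differential of $\phi$ must then satisfy $\dot\omega_{pp}=0$ and $\dot\gamma=0$. Such a vector is tangent to $\Theta_0$, so it is zero. Thus $\phi$ is a local diffeomorphism into $N$ at every preimage of $\Sigma$. If $\Sigma$ had two preimages, then so would every nearby point of $N$, contrary to regularity at $I$. Hence $\theta$ is unique.

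Changing the sign of $X_p$ fixes $\Sigma$, so it also fixes $\theta$. That is, $\lambda_{pv}=\omega_{pv}=0$ for all $v\in W$. Almost every point of $F$ therefore comes from an affine space of dimension $d-1-|\ch(p)|-|\sib(p)|$. Comparing dimensions gives $|\ch(p)|+|\sib(p)|\leq|A|$, so $p$ is not in a bow.

It follows that $\gamma=0$ if and only if all edge parameters at $p$ vanish. Deleting row and column $p$ now identifies $F$ with an open neighbourhood of $I$ in $\M(G-p)$, and $\Theta_0$ with its full preimage. We have shown that $F$ has the required dimension and that almost all of its points have one preimage.
\end{proof}

\begin{thm}
\label{thm: bow}
If $G$ is acyclic and generically identifiable, and $\M(G)$ is smooth at $I$, then $G$ is bow-free.
\end{thm}

\begin{proof}
Since $\dim\phi(E)<d$, the graph is regular at $I$. Apply Lemma \ref{lem: source} to the vertices in a topological order.
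\end{proof}

\section{Constraints in HTC-identifiable Graphs}

In this section, we will construct matrices that lie in $\overline{\M(G)}\setminus\M(G)$ and converge to a point of $\M(G)$. They show that the model is not locally closed. Note that they satisfy every equality constraint of the model.

\subsection{Acyclic Graphs}

The errors of $G$ need not be determined by $\Sigma$, so we first find residuals that are. We use the following consequence of the definition of a rooted set:
\begin{align}
\label{eqn: glue}
\text{if }q\in\pa(\cl v)\text{ and }\cl q\cup\cl v\text{ is bidirected-connected, then }\cl q\subseteq\cl v.
\end{align}
In particular, $\cl c\subseteq\cl v$ for every $c\in\cl v$. Let $\hat\epsilon_v$ be the residual of $\epsilon_v$ after regression on the errors $\epsilon_c$ with $c\in\cl v\setminus\{v\}$. The graph in the next proof is a variant of the maximal arid projection of Shpitser et al.\ \cite{ser}.

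\begin{lem}
\label{lem: residual}
Let $G$ be acyclic. The coefficients of $\hat\epsilon_v$, as a linear combination of the coordinates of $X$, depend only on $\Sigma\in\M(G)$, and they are continuous in $\Sigma$.
\end{lem}

\begin{proof}
Define an acyclic graph $\hat G$ on $V$ as follows. It has $a\to b$ if $a\in\pa(\cl b)$. It has $a\leftrightarrow b$ if $a$ and $b$ are not joined by one of these directed edges and $\cl a\cup\cl b$ is bidirected-connected. All rooted sets here are taken in $G$.

The residual $\hat\epsilon_b$ equals $X_b$ minus a combination of the variables indexed by $\pa(\cl b)$. Suppose that distinct vertices $a$ and $b$ are not siblings in $\hat G$. If $\cl a\cup\cl b$ is not bidirected-connected, then $\hat\epsilon_a$ and $\hat\epsilon_b$ are combinations of uncorrelated sets of errors. Otherwise, we may assume $a\in\pa(\cl b)$. Then $\cl a\subseteq\cl b\setminus\{b\}$ by (\ref{eqn: glue}) and acyclicity, so the two residuals are again uncorrelated. Hence $\Sigma\in\M(\hat G)$, with the residuals as errors.

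By Proposition \ref{prop: global}, it remains to show that $\hat G$ is globally identifiable. Let $C$ be rooted at $v$ in $\hat G$. Then $\bigcup_{c\in C}\cl c$ is rooted at $v$ in $G$, so $C\subseteq\cl v$. Every other vertex of $C$ is therefore a parent of $v$ in $\hat G$, and hence not a sibling of $v$ there. As $C$ is bidirected-connected in $\hat G$, we obtain $C=\{v\}$. Now apply Theorem \ref{thm: DFS}.
\end{proof}

The next proof uses parameters at which the errors of a rooted set cancel. Related constructions appear in \cite{dfs,evans}.

\begin{thm}
\label{thm: acyclic}
If $G$ is acyclic and HTC-identifiable, but not globally identifiable, then $\M(G)$ is not locally closed.
\end{thm}

\begin{proof}
Let $v$ be the first vertex in the ordering $\prec$ with $\cl v\neq\{v\}$. Put
$$C=\cl v,\qquad C'=C\setminus\{v\},\qquad P=\pa(v),\qquad Q=\pa(C)\setminus C.$$
Let $J$ be the set of vertices $y$ for which $\cl y$ contains neither $v$ nor a sibling of $v$.

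\emph{A necessary condition for membership.} If $y\in J$, then $\cl y\subseteq J$. So $\hat\epsilon_J=T\epsilon_J$, where $T$ is unitriangular and depends continuously on $\Omega_{J,J}$. These residuals are uncorrelated with $\epsilon_v$. Hence, for every $\Sigma\in\M(G)$,
\begin{align}
\label{eqn: span}
\Cov[\hat\epsilon_J,X_v]\text{ lies in the column space of }\Cov[\hat\epsilon_J,X_P].
\end{align}
By Lemma \ref{lem: residual}, this vector and this matrix are continuous functions of $\Sigma\in\M(G)$.

\emph{Counting instruments.} We claim that $S_v\subseteq J$. Let $y\in S_v$. If $y\prec v$, then $\cl y=\{y\}$. Otherwise, there is no half-trek from $v$ to $y$, so neither $v$ nor any of its siblings has a directed path to $y$. In both cases $y\in J$. By (\ref{eqn: rank}), the matrix $\Cov[\epsilon_J,X_P]$ has generic rank $|P|$.

By (\ref{eqn: glue}), we have $Q\subseteq J$ and $Q\cap\sib(C')=\emptyset$. So
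$$R=Q\cup\big(J\cap(C'\cup\sib(C'))\big)$$
is a disjoint union contained in $J$. Each $X_p$ with $p\in P$ is a linear combination of $X_Q$ and $\epsilon_{C'}$. At generic parameters, this gives
$$|P|\leq|Q|+\mathrm{rank}\,\Omega_{J,C'}\leq|R|.$$

\emph{A degenerate parameter.} For each $c\in C'$, choose one edge from $c$ to a vertex of $C$ and give it coefficient one. Set all other coefficients to zero. Let $\Omega_{C,C}=L+e_ve_v^T$, where $L$ is the Laplacian matrix of the bidirected graph on $C$, and let $\Omega$ agree with $I$ elsewhere. This matrix is positive definite because $C$ is bidirected-connected. Call the resulting parameter $\theta_0$.

At $\theta_0$ we have $X_v=\sum_{c\in C}\epsilon_c$. The rows of $L$ sum to zero, so $X_v$ has variance one and is uncorrelated with every $\epsilon_x$, $x\neq v$. Let $A_0$ be the value of $\Cov[\epsilon_J,X_P]$ at $\theta_0$. Then $A_0\Lambda_{P,v}=0$ and $\Lambda_{P,v}\neq0$. Hence $\mathrm{rank}\,A_0<|P|\leq|R|$, and there is a vertex $y\in R$ whose unit vector $e_y\in\R^J$ is not in the column space of $A_0$.

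Define $\theta_t$ by adding a small number $t\neq0$ to one parameter. If $y\in C'$, we use $\omega_{yy}$. If $y\in Q$, we use $\lambda_{yc}$ for a child $c\in C$. Otherwise, we use $\omega_{yc}$ for a sibling $c\in C'$. In each case,
$$\Cov[\epsilon_x,X_v]=t\,\delta_{xy}\qquad\text{for all }x\neq v.$$

\emph{The missing matrices.} Put $W=V\setminus\{v\}$ and fix $s\neq0$. All coefficients on edges out of $v$ are zero at $\theta_t$, so we can replace $X_v$ without changing $X_W$. Replace it by
$$X_v'=\frac st\,\mathbb E[X_v\mid\epsilon_W]+\eta,$$
where $\eta$ is an independent standard Gaussian variable. This multiplies the coefficients into $v$ and the covariances $\omega_{vx}$, $x\neq v$, by $s/t$. The new covariance matrix therefore lies in $\M(G)$, and $\Cov[\epsilon_x,X'_v]=s\,\delta_{xy}$ for $x\neq v$.

As $t\to0$, this covariance matrix converges to a positive definite matrix $\Sigma_s$. The vector and the matrix in (\ref{eqn: span}) converge to $sT_0e_y$ and $T_0A_0$, where $T_0$ is the value of $T$ at $\theta_0$. By the choice of $y$, these limits violate (\ref{eqn: span}). By continuity, $\Sigma_s\notin\M(G)$. Finally, $\Sigma_s\to\phi(\theta_0)\in\M(G)$ as $s\to0$.
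\end{proof}

\subsection{Graphs with Directed Cycles}

When a vertex $a$ lies on a cycle, (\ref{eqn: admissible}) allows $X_a$ to drop out of its own equation. We show that this can be detected from $\Sigma$, even if the identifying linear systems become singular.

\begin{thm}
\label{thm: HTCcycle}
If $G$ is HTC-identifiable with no subset cycles and has a directed cycle, then $\M(G)$ is not locally closed.
\end{thm}

\begin{proof}
Choose $\prec$ so that $y\prec w$ whenever $y\in S_w$. Let $U$ be admissible, let $\Omega\in PD(\B)$ and put $\Sigma=U^{-T}\Omega U^{-1}$. For each vertex $w$, consider the linear system
\begin{align}
\label{eqn: H}
U^T\pi=\Omega c,
\end{align}
where $\pi\in\R^V$ vanishes on $\fa(w)$ and $c\in\R^V$ is supported on $S_w$. The equation in row $w$ holds automatically. The remaining rows give a square system in $n-1$ unknowns, whose matrix we call $H_w$. Since (\ref{eqn: H}) says that $\pi=\Sigma Uc$, the matrix $H_w$ is invertible if and only if $[U^T\Sigma]_{S_w,\fa(w)}$ has full row rank. In that case, the kernel of the latter matrix is spanned by $u_w$. By (\ref{eqn: rank}), $\det H_w$ is a nonzero polynomial in $(U,\Omega)$.

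Let $a$ be a vertex on a directed cycle. Assigning to each vertex of the cycle its predecessor gives an admissible permutation matrix $\Pi$ with $\Pi_{aa}=0$. Take a generic point $(U,\Omega)$ of the hyperplane $U_{aa}=0$ close to $(\Pi,I)$. Then $\Sigma$ is close to $I$, and it lies in $\overline{\M(G)}$ by (\ref{eqn: admissible}). It suffices to show that $\Sigma\notin\M(G)$.

Suppose that $\Sigma=\phi(\Lambda',\Omega')$, and write $u'_v$ for the columns of $I-\Lambda'$. If $u'_y$ is proportional to $u_y$ for all $y\in S_w$, then $u'_w$ is in the kernel of $[U^T\Sigma]_{S_w,\fa(w)}$. If $H_w$ is also invertible, then $u'_w$ is proportional to $u_w$. However, $u'_a$ is not proportional to $u_a$, since their entries in position $a$ are one and zero. So there is a first vertex $w\preceq a$ for which $\det H_w$ vanishes on the hyperplane, and $u'_y$ is proportional to $u_y$ for all $y\prec w$. The matrix $H_a$ does not involve $u_a$, so $w\prec a$. In particular, $a\notin S_w$.

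The entries of row $a$ of $H_w$ that are not identically zero are
$$U_{ia}\quad(i\in\fa(a)\setminus\fa(w))\qquad\text{and}\qquad-\omega_{ay}\quad(y\in S_w\cap\sib(a)).$$
These are distinct indeterminates that occur in no other row. Let $(\pi,c)$ be the vector of cofactors of this row, extended by zeros as in (\ref{eqn: H}). The polynomial $\det H_w$ is nonzero and divisible by $U_{aa}$. Expanding along row $a$, we see that $\pi_a$ is a nonzero polynomial, while
$$\pi_i\equiv0\quad(i\in\pa(a)),\qquad c_y\equiv0\quad(y\in\sib(a)).$$
The cofactor $\pi_a$ does not involve $U_{aa}$, so it is nonzero at our generic point. There $\det H_w=0$, so $(\pi,c)$ solves (\ref{eqn: H}).

Put $z=Uc$, so that $\Sigma z=\pi$. The vector $z$ is a combination of columns $u'_y$ with $y\notin\sib(a)\cup\{a\}$. Hence
$$0=(u'_a)^T\Sigma z=\pi_a-\sum_{i\in\pa(a)}\lambda'_{ia}\pi_i=\pi_a,$$
which is a contradiction.
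\end{proof}

\begin{ex}
The graph with edges $1\to2$, $2\to3$ and $3\to2$ is HTC-identifiable with $S_3=\{1\}$ and $S_2=\{1,3\}$. For $a=3$, the proof gives matrices with $\sigma_{12}=0\neq\sigma_{13}$. These cannot satisfy $\sigma_{13}=\lambda_{23}\sigma_{12}$.
\end{ex}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem \ref{thm: equations}]
Proposition \ref{prop: global} gives $5\Rightarrow1$, and the implications $1\Rightarrow2\Rightarrow4$ are immediate. Theorems \ref{thm: acyclic} and \ref{thm: HTCcycle} give $4\Rightarrow5$.

For $S\in PD_V$, the function $-\log\det\Sigma-\mathrm{tr}(\Sigma^{-1}S)$ has compact superlevel sets in $PD_V$, so $2\Rightarrow3$. Its unique maximiser on $PD_V$ is $S$. If $S\in\overline{\M(G)}\setminus\M(G)$, then its supremum on $\M(G)$ is not attained, so $3\Rightarrow2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
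The first part follows from Proposition \ref{prop: bowfree} and Theorems \ref{thm: cycle} and \ref{thm: bow}. We now prove the second part.

($\Leftarrow$) This is Proposition \ref{prop: global}.

($\Rightarrow$) By the first part, $G$ is acyclic and bow-free, so it is HTC-identifiable. An embedded submanifold is locally closed. Hence $G$ is globally identifiable by Theorem \ref{thm: acyclic}.
\end{proof}

\section{Closures of Models with Feedback}
\label{sec: closure}

In this section, we will assume that $G$ is simple. Then the differential of $\phi$ at $(0,I)$, which sends $(\dot\Lambda,\dot\Omega)$ to $\dot\Lambda+\dot\Lambda^T+\dot\Omega$, is injective. In particular, $\dim\M(G)=d$, as shown by Am\'endola et al.\ \cite{amendola}. Let $\mathcal V(G)$ be the real Zariski closure of $\M(G)$. For these graphs, taking a closure does not remove the singularity in Theorem \ref{thm: cycle}.

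\begin{cor}
If $G$ is simple and generically identifiable and has a directed cycle, then neither $\overline{\M(G)}$ nor $\mathcal V(G)$ is a topological manifold near $I$.
\end{cor}

\begin{proof}
Suppose that one of these sets is a manifold near $I$. Its dimension there is $d$, and $\phi$ is injective near $(0,I)$. By invariance of domain, $\phi(\Theta^+)$ contains an open neighbourhood $N$ of $I$ in this set. By Lemma \ref{lem: negative}, the open set $\phi^{-1}(N)\cap\Theta^-$ is nonempty. Each of its points shares its image with a point of $\Theta^+$, contrary to generic identifiability.
\end{proof}

For strongly connected graphs, we can decide nonsingularity without assuming identifiability. A \emph{collider path} from $j$ to $k$ is a path whose edges have an arrowhead at every interior vertex that they meet. Expanding
\begin{align}
\label{eqn: concentration}
\Sigma^{-1}=(I-\Lambda)\Omega^{-1}(I-\Lambda)^T
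\end{align}
around the diagonal part of $\Omega$ writes $(\Sigma^{-1})_{jk}$, for parameters near $(0,I)$, as a sum over walks of this type. Each walk contributes, up to sign, the product of its edge parameters divided by some error variances.

The next lemma uses the reversal of a directed cycle, which is a familiar operation in the study of equivalent cyclic models \cite{lacerda}.

\begin{lem}
\label{lem: shift}
Let $G$ be simple, and suppose that $\mathcal V(G)$ is nonsingular at $I$. Let $\mu$ be the permutation that sends each vertex of some directed cycle to its predecessor and fixes all other vertices. If non-adjacent vertices $j$ and $k$ are joined by a collider path with interior $C$, then they are joined by one whose interior is contained in $\mu(C)$.
\end{lem}

\begin{proof}
Let $G_\mu$ have the edges $i\to\mu(v)$ for $i\in\fa(v)\setminus\{\mu(v)\}$, and $\mu(v)\leftrightarrow\mu(w)$ for $v\leftrightarrow w$ in $G$. Permuting the columns of $U$ in (\ref{eqn: admissible}) shows that $\M(G_\mu)\subseteq\mathcal V(G)$.

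Write the interior of the given path as $c_1,\dots,c_m$. Then $\mu(c_1)\leftrightarrow\dots\leftrightarrow\mu(c_m)$ in $G_\mu$. If $j\notin\mu(C)$, then $G_\mu$ also contains one of
$$j\to\mu(c_1),\qquad j\leftrightarrow\mu(c_1),\qquad j\to\mu(j)\leftrightarrow\mu(c_1),$$
and similarly for $k$. We have $\mu(j)\neq k$ and $\mu(k)\neq j$, as $j$ and $k$ are not adjacent. Taking the portion between $j$ and $k$, we obtain a collider path $j=w_0,w_1,\dots,w_r=k$ in $G_\mu$. Its interior lies in $\mu(C)$, except that we may have $w_1=\mu(j)$ or $w_{r-1}=\mu(k)$.

Put small parameters $x_1,\dots,x_r$ on the edges of this path and zero on all other edges, with unit error variances. This gives matrices $\Sigma(x)\in\mathcal V(G)$. By (\ref{eqn: concentration}), the monomial $x_1\cdots x_r$ has coefficient $\pm1$ in $(\Sigma(x)^{-1})_{jk}$.

Since $\mathcal V(G)$ is nonsingular at $I$, the map $\phi$ is a local analytic isomorphism onto it at $(0,I)$. The local inverse commutes with sign changes of the variables. Applying it to $\Sigma(x)$ gives analytic parameters $\theta(x)$ for $G$. Changing the sign of a variable off the path fixes $\Sigma(x)$, so the parameters on edges at that vertex vanish. Changing the signs of the variables $w_i,\dots,w_r$ changes only the sign of $x_i$. Hence the parameter on an edge between $w_a$ and $w_b$, with $a<b$, is divisible by $x_{a+1}\cdots x_b$.

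Now expand (\ref{eqn: concentration}) for $G$. A walk from $j$ to $k$ that ever steps backwards along the sequence $w_0,\dots,w_r$ contributes a multiple of some $x_i^2$. So some subsequence from $w_0$ to $w_r$ is a collider path in $G$. If $w_1=\mu(j)$, then the only edge of $G$ between $j$ and $w_1$ is $w_1\to j$, which has no arrowhead at $w_1$. The subsequence therefore omits $w_1$. Likewise, it omits $w_{r-1}$ if $w_{r-1}=\mu(k)$.
\end{proof}

\begin{thm}
\label{thm: strong}
Let $G$ be simple and strongly connected. The following are equivalent.
\begin{enumerate}
\item $\mathcal V(G)$ is nonsingular at every positive definite point.
\item $\mathcal V(G)$ is nonsingular at $I$.
\item For every district $D$, any two distinct vertices of $\fa(D)$ are adjacent.
\end{enumerate}
In this case, $\mathcal V(G)\cap PD_V$ is the undirected Gaussian graphical model with the same adjacencies as $G$.
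\end{thm}

\begin{proof}
The implication $1\Rightarrow2$ is trivial.

($2\Rightarrow3$) Suppose that distinct vertices $j,k\in\fa(D)$ are not adjacent. They are joined by a collider path. Choose one whose interior $C$ is as small as possible. Subject to this, minimise the length of a shortest directed path from $j$ to $C$, and let $p\to c$ be the last edge of that directed path. By strong connectivity, this edge lies on a directed cycle. Lemma \ref{lem: shift} gives a collider path with interior contained in $\mu(C)$. By minimality, its interior equals $\mu(C)$, and so contains $p=\mu(c)$. But $p$ is closer to $j$ than $c$ is, which is a contradiction.

($3\Rightarrow1$) The matrix $\Omega^{-1}$ is block diagonal with respect to the districts. By (\ref{eqn: concentration}), $(\Sigma^{-1})_{jk}=0$ for all non-adjacent pairs $j,k$. Among invertible matrices, these equations define an irreducible nonsingular variety of dimension $d$, since they are linear in $\Sigma^{-1}$. As $\dim\M(G)=d$, the model is Zariski dense in this variety. This also proves the last assertion.
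\end{proof}

\begin{ex}
Start with the cycle $1\to2\to3\to4\to1$, which satisfies the third condition. Adding $1\leftrightarrow3$ makes $\mathcal V(G)$ singular at $I$, since the non-adjacent vertices 2 and 4 are both parents of the district $\{1,3\}$. If we instead add $1\to5\to2$, $1\to6\to2$ and $5\leftrightarrow6$, then the condition still holds.
\end{ex}

\section{Conclusion}

In this paper, we have determined all generically identifiable mixed graphs whose models are smooth. Smoothness at the identity matrix singles out the bow-free acyclic graphs of Brito and Pearl. Smoothness everywhere singles out the globally identifiable graphs of Drton, Foygel and Sullivant. For HTC-identifiable graphs that are acyclic or have no subset cycles, the latter are also the only graphs whose models are described exactly by equality constraints.

We have not proved this last statement for every generically identifiable graph. The proofs of Theorem \ref{thm: cycle} and Lemma \ref{lem: source} need a manifold in order to force two sheets of the parametrisation to overlap, whereas in a singular set the sheets may merely cross. We nevertheless expect the following.

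\begin{conj}
If $G$ is generically identifiable and $\M(G)$ is locally closed, then $G$ is globally identifiable.
\end{conj}

We also do not know whether Theorem \ref{thm: strong} has an analogue for strongly connected graphs with bows or cycles of length two. The natural question is whether nonsingularity still forces the Zariski closure to be that of an undirected graphical model.

\end{document}
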